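# Heterogeneous transfer learning when the feature map shifts: minimax rates and confidence intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

In heterogeneous transfer learning (HTL), a block of features recorded in a large source sample is never recorded in a small target sample. Existing methods impute this block from the source, so they need its relation to the observed variables to be nearly the same in both domains. We remove this requirement when the domains differ through $k$ of the $p$ features. These features are unknown, may all be missing, and may move the feature map by a constant. Imputation is then inconsistent already for $k=1$. We replace it by *balanced proxies*, which correct for the shift without learning it. For generic dense feature maps, dense coefficients, an $s$-sparse coefficient contrast and target sample size $n_t\le\sqrt p$, the minimax squared error is
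$$\frac p{n_s}+\frac{s\log p}{n_t}+\frac kp .$$
For $\sqrt p<n_t\le p$ we determine the rate up to logarithmic factors. We also give a polynomial-time estimator and root-$n_t$ confidence intervals for the coefficients of the missing features. The intervals allow $k=o(p/n_t)$, which is the best possible order when $n_t\le\sqrt p$.

## 1 Introduction

Transfer learning uses a large source sample to fit a model that a small target sample could not support alone. For high-dimensional linear regression with a common feature set, the problem is well understood. If the two coefficient vectors differ in $s$ of $p$ coordinates, about $s\log p$ target observations suffice (see Bastani, 2021; Li et al., 2022). Often, however, the target records only some of the features.

Chang, Russo and Paul (2024) gave a statistical framework for this heterogeneous problem. They learn a *feature map* from the observed to the missing features in the source, impute the missing features in the target, and fit a penalized regression. Because the missing features are never seen in the target, they regard a difference between the two feature maps as impossible to calibrate. That difference enters their upper bounds, and their lower bounds set it to zero. They also leave confidence intervals open. Zheng et al. (2026) point out that similarity of the maps is hard to verify and often fails. It fails, for example, when the target population has been selected on a missing feature.

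We show that a large change in the feature map can be corrected without observing any missing feature in the target. Our assumption is that the change in the feature distribution acts through an unknown set of $k$ features. The price is an additive $k/p$, and for $n_t\le\sqrt p$ no estimator pays less. In particular, consistency requires only $n_s\gg p$, $n_t\gg s\log p$ and $k\ll p$. The number of shifted features may be exponentially larger than the target sample size.

The method rests on one change. Imputation replaces a missing variable by the linear function of the observed features whose residual is uncorrelated with those features. That residual is strongly correlated with the missing variable itself, so a shift in this variable causes bias. We instead choose a linear function whose residual has covariance $O(p^{-1/2})$ with *every* feature, observed or not. A shift through $k$ features then causes bias $O(\sqrt{k/p})$, wherever those features lie.

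Several lines of work are related. Zhao and Wang (2026) and Zhao and Deng (2026) develop inference with completely missing covariates, assuming that their conditional law given the observed variables is the same in both domains. Sparse two-sample instrumental variable regression (Schur et al., 2026) likewise carries the first stage from one sample to the other. Our shift model is the classical selection model of Pearson, Aitken (1934) and Lawley (1943), except that the selection variables are unknown and may be unobserved. Sparse shifts also appear in Zhu and Giannakis (2012), Zhao et al. (2014) and Chen et al. (2022). Those methods estimate the shift, whereas ours applies when the sample is too small to do so.

Our balancing program resembles those of Javanmard and Montanari (2014), Zubizarreta (2015) and Athey et al. (2018), but it weights features rather than observations. Its feasibility is a form of Kashin's representation (Kashin, 1977; Lyubarskii and Vershynin, 2010). The lower bound reduces HTL to a problem resembling estimation of an unknown null location (Kotekal and Gao, 2024), and then matches moments as in Cai and Low (2011).

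## 2 Heterogeneous transfer learning with balanced proxies

Let $x\in\mathbb R^{p_1}$ be the matched features, $z\in\mathbb R^{p_2}$ the missing features, and $d=(x',z')'\in\mathbb R^p$. Subscripts $s$ and $t$ denote source and target. The two models are
$$Y_s=d_s'\omega+\epsilon_s,\qquad Y_t=d_t'\beta+\epsilon_t,\qquad \delta:=\beta-\omega .$$
We observe $n_s$ independent copies of $(d_s,Y_s)$ and, independently, $n_t$ copies of $(x_t,Y_t)$. Throughout, $n_t\le p$ and $s,k\ge1$, and we put $K=s+k$. Further notation is in Appendix A.

Write $\Sigma=\mathbb E\,d_sd_s'$ and $\Sigma_t=\mathbb E\,d_td_t'$, and let $\Sigma_{x_s},\Sigma_{x_t}$ be their leading $p_1\times p_1$ blocks. The source feature map is $P_s=\Sigma_{x_s}^{-1}\mathbb E\,x_sz_s'$, and $P_t$ is defined likewise. The first $p_1$ rows of $\Sigma$ form the matrix
$$A=\Sigma_{x_s}[\,I,\ P_s\,].$$

**Assumption 2.1 (regularity).** There is a constant $L\ge2$ such that:

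- the eigenvalues of $\Sigma$ and $\Sigma_t$ lie in $[1/L,L]$;
- in both domains, $\|v'd\|_{\psi_2}\le L\|v\|$ for all $v$;
- the errors are independent of the features, with mean zero, variance at least $1/L$ and $\psi_2$-norm at most $L$;
- $\|\omega\|,\|\beta\|\le L$ and $\|\delta\|_0\le s$.

### 2.1 Shifted feature maps

**Assumption 2.2 (shift through $k$ features).** There is a set $S\subset[p]$ with $|S|\le k$ such that $\Sigma_t^{-1}-\Sigma^{-1}$ vanishes outside $S\times S$.

By Lemma B.1, this is equivalent to
$$\Sigma_t=\Sigma+\Sigma T\Sigma,\qquad T\text{ symmetric and zero outside }S\times S. \tag{1}$$
The matrix $T$ need not be small, and every entry of $P_t-P_s$ may be nonzero.

**Remark 1. Examples.** The assumption holds if the two precision matrices differ on at most $k/2$ edges. It also holds if $d_s\sim N(0,\Sigma)$ and the target arises by selection according to an arbitrary function of $d_S$. In that case the residual of $d$ on $d_S$ is independent of $d_S$ and has the same centered law in both domains. Hence (1) holds with
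$$T_{SS}=\Sigma_{SS}^{-1}\{(\Sigma_t)_{SS}-\Sigma_{SS}\}\Sigma_{SS}^{-1}.$$
The target may then be non-Gaussian, and $\mathbb E(z_t\mid x_t)$ may be nonlinear.

**Assumption 2.3 (informative source map).** For a constant $\rho>0$ and a tolerance $\mu>0$,
$$\|Av\|\ge\rho\|v\|-\mu\|v\|_1\qquad\text{for all }v\in\mathbb R^p .$$

This is a restricted eigenvalue condition on $[I,P_s]$, of which Chang et al. use a cone version. Some such condition is needed even without a shift, since $\beta$ and $\beta+v$ then give the same $\mathbb E\,x_tY_t$ whenever $Av=0$. A small $\mu$ requires $P_s$ to be dense. Because $A$ has a nontrivial kernel, $\mu\ge\rho/\sqrt p$ always. Generic dense maps attain this order.

**Proposition 2.1.** *Let $p_1\ge\alpha p$ for a constant $\alpha>0$, and let $P_s$ have independent $N(0,1/p)$ entries. Suppose the second moment matrices of $x_s$ and $z_s-P_s'x_s$ have eigenvalues bounded away from zero and infinity. With probability at least $1-Ce^{-cp}$, so does $\Sigma$, and Assumption 2.3 holds with $\rho\asymp1$ and $\mu\asymp p^{-1/2}$.*

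A shift through a single feature already defeats imputation.

**Proposition 2.2.** *Let $d_s\sim N(0,\Sigma)$, let $j$ index a missing feature, and let $\omega=e_j$. There are two Gaussian models with the same law of the observed data such that:*

1. *in the first, Assumption 2.2 holds with $S=\{j\}$, and $\beta=e_j$;*
2. *in the second, the conditional law of $z$ given $x$ is the same in both domains, and $\beta=e_j/2$.*

Thus any estimator that is consistent whenever the feature map is unchanged converges, in the first model, to half the true coefficient. In particular, the bias of imputation under a fixed change of map does not fade as $n_t$ grows, although the estimation bound of Chang et al. suggests that it does.

### 2.2 Estimation of $\beta$

Hats on $\Sigma$, $A$, $\Sigma_{x_s}$ and $\Sigma_{x_t}$ denote sample versions. Let $\hat\omega$ be the source least squares estimator, and let $\hat M=\hat\Sigma_{x_t}-\hat\Sigma_{x_s}$. The solution of an infeasible program is set to zero.

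**Step I. Balancing.** For $b\in\mathbb R^p$, use the source sample to compute
$$u(b)=\arg\min\Big\{\|u\|:\ \|\hat\Sigma b-\hat A'u\|_\infty\le\frac{2\mu}\rho\|\hat\Sigma b\|\Big\},\qquad w(b)=\hat\Sigma b-\hat A'u(b).$$
We call $x'u(b)$ the *balanced proxy* for $d'b$. The vector $w(b)$ lists the sample cross moments between the $p$ features and the residual $d'b-x'u(b)$.

**Step II. Score.** Define
$$\hat r(b)=\frac1{n_t}\sum_i x_{t,i}\{Y_{t,i}-x_{t,i}'u(b)\}-\frac1{n_s}\sum_i x_{s,i}\{d_{s,i}'b-x_{s,i}'u(b)\},$$
$$\hat Q(a,b)=u(a)'\hat r(b)-\hat g(a)'w(b).$$
The statistic $\hat Q(a,b)$ stands in for the full-data score $a'\Sigma_t(\beta-b)$. Its second term is a correction, used only when the target sample is large enough to learn part of the shift. If $K\log p>n_t$, set $\hat g(a)=0$. Otherwise set
$$\hat g(a)=\arg\min\big\{\|g\|_1:\ \|\hat A'\{\hat Mu(a)-\hat Ag\}\|_{(K)}\le\lambda\big\},\qquad \lambda=C_0\Big(\sqrt{\tfrac{K\log p}{n_t}}+\sqrt{\tfrac p{n_s}}\Big).$$
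Here $C_0$ is a large constant, and $\|v\|_{(K)}$ is the Euclidean norm of the $K$ entries of $v$ that are largest in absolute value. This program is a variant of the Dantzig selector (Candès and Tao, 2007).

**Step III. Estimation.** Let $\Theta=\{\theta\in p^{-1}\mathbb Z^p:\|\theta\|_0\le s,\ \|\theta\|\le2L\}$. Let $\mathcal A$ consist of the differences of distinct elements of $\Theta$, scaled to unit length. Put
$$\hat\delta=\arg\min_{\theta\in\Theta}\max_{a\in\mathcal A}|\hat Q(a,\hat\omega+\theta)|,\qquad\hat\beta=\hat\omega+\hat\delta .$$

### 2.3 A polynomial-time version

Step III is an exhaustive search. It can be replaced by iterative hard thresholding (Jain et al., 2014).

Let $m=\lceil16L^4\rceil s$ and $\kappa=1-1/(2L^2)$. Take disjoint target batches of sizes
$$n_i=\lfloor(1-\kappa)\kappa^{N-i}n_t/2\rfloor,\qquad i=1,\dots,N,$$
where $N$ is the largest integer for which $n_1\ge s\log p$. Let $\hat Q_i$ be the score with the target average in $\hat r$ taken over batch $i$, and with $\hat g$ computed from the observations in no batch.

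Starting from $\theta_0=0$, define $\theta_i$ as the projection onto the ball of radius $2L$ of
$$H_m\Big(\theta_{i-1}+L^{-1}\big(\hat Q_i(e_j,\hat\omega+\theta_{i-1})\big)_{j\le p}\Big),$$
where $H_m$ keeps the $m$ largest entries in absolute value. The estimator is $\hat\beta^{\rm IHT}=\hat\omega+\theta_N$. It requires solving $O(p)$ convex programs.

## 3 Theoretical properties of the estimator

### 3.1 Estimation under a shifted feature map

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold. There are constants $c,C$, depending only on $L$ and $\rho$, such that if*
$$\max\Big\{\frac p{n_s},\ \frac{s\log p}{n_t},\ K\mu^2\Big\}\le c,$$
*then with probability at least $1-C/p$,*
$$\|\hat\beta-\beta\|^2\le C\Big[\frac p{n_s}+\frac{s\log p}{n_t}+k\mu^2\min\Big\{1,\frac{k\log p}{n_t}\Big\}\Big].$$

The bound does not involve $\|P_t-P_s\|$, and no condition relates $k$ to $n_t$.

**Theorem 3.2 (polynomial time).** *Let Assumptions 2.1–2.3 hold, and let $\max\{sp/n_s,\ s\log p/n_t,\ sK\mu^2\}\le c$. Each of the following holds with probability at least $1-C/p$.*

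1. *If the correction $\hat g$ is omitted, then*
$$\|\hat\beta^{\rm IHT}-\beta\|^2\le C\Big(\frac{sp}{n_s}+\frac{s\log p}{n_t}+k\mu^2\Big).$$
2. *If the correction is used and $K\mu\le1$, the same bound holds without the term $k\mu^2$.*

The estimator in part 1 does not need to know $k$.

**Remark 2. Approximate shifts.** Suppose (1) holds only up to an error of spectral norm $\zeta$. This adds $O(\zeta)$ to the remainders that carry the source sampling error in the proofs. Both theorems therefore hold with $p/n_s$ replaced by $p/n_s+\zeta^2$, including in $\lambda$.

### 3.2 Minimax optimality

**Definition 1 (distribution class).** Fix a matrix $\Sigma$ with eigenvalues in $[1/L_0,L_0]$, and let $L\ge4L_0$. The class $\Pi(\Sigma;s,k)$ consists of all laws with $d_s\sim N(0,\Sigma)$ that satisfy Assumptions 2.1 and 2.2.

The lower bound holds for every such $\Sigma$, and hence for every source feature map, even when the map is known.

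**Theorem 3.3.** *Let $p_2\ge\alpha p$, let $p$ be sufficiently large, and let $\max\{p/n_s,\ s\log p/n_t\}\le c$. Fix $\varepsilon>0$ and define*
$$\psi=\begin{cases}k/p,&\text{if }n_t\le\sqrt p\ \text{ or }\ k\ge n_t^{1+\varepsilon},\\[2pt] \dfrac{k}{p\log^2p}\min\Big\{1,\dfrac{k\log p}{n_t}\Big\},&\text{otherwise.}\end{cases}$$
*There is $c'>0$, depending only on $L_0,\alpha,\varepsilon$, such that*
$$\inf_{\tilde\beta}\sup_{\Pi(\Sigma;s,k)}\mathbb P\Big[\|\tilde\beta-\beta\|^2\ge c'\Big\{\frac p{n_s}+\frac{s\log(ep/s)}{n_t}+\psi\Big\}\Big]\ge\frac14 .$$
*Moreover, for every missing feature $j$,*
$$\inf_{\tilde\beta_j}\sup_{\Pi(\Sigma;1,k)}\mathbb P\big[(\tilde\beta_j-\beta_j)^2\ge c'(n_t^{-1}+\psi)\big]\ge\frac14. \tag{2}$$

Combining Theorems 3.1 and 3.3 gives our main conclusion.

**Corollary 3.1 (minimax rate).** *Suppose the conditions of both theorems hold with $\mu\asymp p^{-1/2}$, as in Proposition 2.1. If $n_t\le\sqrt p$, the minimax rate for $\|\hat\beta-\beta\|^2$ over $\Pi(\Sigma;s,k)$ is*
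$$\frac p{n_s}+\frac{s\log p}{n_t}+\frac kp .$$
*For all $n_t\le p$, it is within a factor $C\log^2p$ of*
$$\frac p{n_s}+\frac{s\log p}{n_t}+\frac kp\min\Big\{1,\frac{k\log p}{n_t}\Big\}.$$

**Remark 3. The price of the shift.** The first two terms are present even when $z$ is observed in the target and nothing shifts. The third is dominated by the second whenever $k\le\sqrt{sp}$. For $n_t\le\sqrt p$, once the first two terms vanish, consistent estimation is possible if and only if $k=o(p)$. In that range the polynomial-time estimator attains the minimax rate provided $sK\le cp$ and $n_s\ge pn_t/\log p$.

### 3.3 Identification under a nonparametric map

A shifted map is also identified when the source map is nonlinear and $x$ is not Gaussian. We do not derive rates in this setting.

**Proposition 3.1.** *Let $z_s=h(x_s)+\xi$, where $h$ is continuously differentiable, $x_s$ has a positive density on an open set $\mathcal X$, and $\xi\sim N(0,\Sigma_\xi)$ is independent of $x_s$. Suppose the target features have density $\pi(d)$ relative to the source. Assume that $\pi$ is positive and bounded, has a bounded continuous gradient, and depends on at most $k$ coordinates. If any $2k$ columns of $[I,\nabla h(x)]$ are linearly independent for each $x\in\mathcal X$, then $\mathbb E(z_t\mid x_t)$ is determined by the source law and the law of $x_t$.*

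## 4 Confidence intervals

Fix a coordinate $j$, which may belong to a missing feature. Split the target sample into three parts of size $n'=\lfloor n_t/3\rfloor$.

On the first part, compute $\hat\beta^{\rm IHT}$ without the correction.

On the second part, approximately solve $\Sigma_ta=e_j$. Let $\tau=(s\log p/n_t)^{1/4}$, and divide this part into $\lceil\tau^{-2}\rceil$ equal batches. With $\hat M_i$ the version of $\hat M$ based on batch $i$, put
$$\hat B_i(a,b)=a'\hat\Sigma b+u(a)'\hat M_iu(b).$$
Start from $a_0=0$. At step $i$, form $G_i=e_j-(\hat B_i(e_l,a_{i-1}))_{l\le p}$. If $\|G_i\|_{(s)}\le C_1\tau$ for a large constant $C_1$, stop and return $\hat a=a_{i-1}$. Otherwise set $a_i=a_{i-1}+L^{-1}H_s(G_i)$. If the batches run out, return the last iterate.

On the third part, compute
$$\tilde\beta_j=\hat\beta_j^{\rm IHT}+u(\hat a)'\hat r(\hat\beta^{\rm IHT}),$$
and let $\hat\sigma^2$ be the sample variance of $W_i=u(\hat a)'x_{t,i}\{Y_{t,i}-x_{t,i}'u(\hat\beta^{\rm IHT})\}$.

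**Theorem 4.1.** *Consider any sequence of models satisfying Assumptions 2.1–2.3 with fixed $L$ and $\rho$, such that*
$$(s\log p)^3=o(n_t),\qquad pn_t=o(n_s),\qquad n_tk\mu^2=o(1).$$
*Then $\sqrt{n'}(\tilde\beta_j-\beta_j)/\hat\sigma$ converges in distribution to $N(0,1)$, and $\hat\sigma=O_{\mathbb P}(1)$.*

**Remark 4. Sharpness.** The resulting Wald interval is uniformly valid and has length of order $n_t^{-1/2}$. It needs no sparsity of $\beta$, of the feature maps or of the precision matrices. For $\mu\asymp p^{-1/2}$, the last condition reads $k=o(p/n_t)$. Conversely, suppose $n_t\le\sqrt p$ and $k\gg p/n_t$. Applying (2) to the midpoint of an interval shows that no uniformly valid 95% interval for a missing coefficient has length of order $n_t^{-1/2}$.

## 5 Discussion

A change in the feature map need not prevent estimation of the coefficients of missing features. If the change acts through a small fraction of the features, its cost is at most that fraction.

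This assumption is an alternative to assuming a common feature map with an arbitrary change in the law of $x$. Neither contains the other, and Proposition 2.2 shows that no method is consistent under both. The choice between them must come from knowledge of how the populations differ.

Our results leave three gaps. The upper and lower bounds can differ by a factor $\log^2p$ when $n_t>\sqrt p$. The polynomial-time estimator needs $sK\mu^2\le c$ and a larger source sample than the exhaustive one. Finally, we do not claim that the conditions on $s$ and $n_s$ in Theorem 4.1 are necessary.

# Appendix

## A Notations and Definitions

We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_j$ for a coordinate vector, and $\|X\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{X^2/t^2}\le2\}$. The constants $c,C$ depend only on the fixed constants of the result being proved, and may change from line to line. The symbol $O(r)$ denotes a scalar or vector of norm at most $Cr$. In the proofs, $n=n_t$.

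We use Bernstein's inequality in the following form (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1). If $(U_i,V_i)$, $i\le\nu$, are i.i.d. with bounded $\psi_2$-norms and $t\le C\nu$, then
$$\mathbb P\Big(\Big|\nu^{-1}\sum_iU_iV_i-\mathbb E\,U_1V_1\Big|>C\sqrt{t/\nu}\Big)\le2e^{-t}. \tag{3}$$

Apply (3) to linear forms in $(d_s,\epsilon_s)$ over a $1/4$-net of the unit sphere. When $p/n_s\le c$, this shows that the event
$$\mathcal E=\{\|\hat\Sigma-\Sigma\|\le\eta,\ \|\hat\omega-\omega\|\le\eta\},\qquad\eta=C\sqrt{p/n_s}\le\min\{1,\rho/2\},$$
has probability at least $1-2e^{-p}$. In all upper bound proofs we condition on a source sample in $\mathcal E$. The maps $u(\cdot)$ and $w(\cdot)$ are then deterministic, and
$$\|\hat Av\|\ge(\rho/2)\|v\|-\mu\|v\|_1\qquad\text{for all }v. \tag{4}$$

## B Preliminary Results

**Lemma B.1.** *Assumption 2.2 is equivalent to (1). Under Assumption 2.1, $\|T\|\le C$.*

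*Proof.* Put $\Delta=\Sigma_t^{-1}-\Sigma^{-1}$ and $T=\Sigma^{-1}(\Sigma_t-\Sigma)\Sigma^{-1}$, which has bounded norm. Then $T=-\Delta\Sigma_t\Sigma^{-1}$ and $\Delta=-T\Sigma\Sigma_t^{-1}$. So $T$ and $\Delta$ have the same zero rows, and both are symmetric. ∎

In particular,
$$\mathbb E\,x_tY_t=A(I+T\Sigma)\beta,\qquad\Sigma_{x_t}-\Sigma_{x_s}=ATA'. \tag{5}$$

**Lemma B.2 (balanced proxies).** *For every $b$, the program in Step I is feasible, and*
$$\|u(b)\|+\|w(b)\|\le C\|b\|,\qquad\|w(b)\|_\infty\le C\mu\|b\|,\qquad\|Tw(b)\|\le C\mu\sqrt k\,\|b\|.$$
*Furthermore,*
$$A'u(b)=\Sigma b-w(b)+O(\eta\|b\|). \tag{6}$$

*Proof.* The compact convex set $\{\hat A'u+w:\|u\|\le1,\ \|w\|_\infty\le\mu\}$ has support function $v\mapsto\|\hat Av\|+\mu\|v\|_1$. By (4), it contains the ball of radius $\rho/2$. After scaling, the program has a feasible point with $\|u\|\le(2/\rho)\|\hat\Sigma b\|$. This gives the first two bounds. The third holds because $T$ acts only on the coordinates in $S$. Finally, (6) follows from the definition of $w(b)$ and $\|\hat\Sigma-\Sigma\|\le\eta$. ∎

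Define $g(a)=TA'u(a)$. This vector is supported on $S$ and has norm at most $C\|a\|$. Let $Z(a,b)$ be the target sample average of $u(a)'x_t\{Y_t-x_t'u(b)\}$ minus its mean.

**Lemma B.3 (score expansion).** *Let $\|a\|,\|\theta\|\le2L$ and $b=\hat\omega+\theta$. Then*
$$u(a)'\hat r(b)=a'\Sigma_t(\delta-\theta)+Z(a,b)+g(a)'w(b)+R,$$
*where $|R|\le C\eta+C\mu\sqrt{K+\|\theta\|_0}\,\|\delta-\theta\|$.*

*Proof.* By (5), the target average in $\hat r(b)$ has mean
$$A(I+T\Sigma)\beta-(\Sigma_{x_s}+ATA')u(b).$$
The source average equals $Ab-\Sigma_{x_s}u(b)+O(\eta)$. By (6), the difference of these two vectors is
$$A(I+T\Sigma)(\beta-b)+ATw(b)+O(\eta)=Ay+ATw(b)+O(\eta),$$
where $y=(I+T\Sigma)(\delta-\theta)$. Applying (6) to $a$ gives
$$u(a)'Ay=a'\Sigma y-w(a)'y+O(\eta),$$
and $\Sigma y=\Sigma_t(\delta-\theta)$ by (1). The vector $y$ has at most $K+\|\theta\|_0$ nonzero entries and norm at most $C\|\delta-\theta\|$. Hence $|w(a)'y|\le C\mu\|y\|_1$ obeys the stated bound. ∎

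**Lemma B.4 (correction).** *Let $K\mu^2\le c$, and fix a set of at most $p^{Cs}$ unit vectors. With probability at least $1-1/p$, every $a$ in this set satisfies*
$$\|\hat g(a)-g(a)\|_1\le C\sqrt k\,\Big(\min\Big\{1,\sqrt{K\log p/n}\Big\}+\eta\Big).$$

*Proof.* If $K\log p>n$, then $\hat g(a)=0$ and the claim follows from $\|g(a)\|_1\le C\sqrt k$.

Otherwise, (5) gives
$$\hat Mu(a)-\hat Ag(a)=(\hat\Sigma_{x_t}-\Sigma_{x_t})u(a)+O(\eta).$$
Take a $1/2$-net of the unit sphere on each support of size $K$. These nets contain at most $(5p)^K$ vectors $v$ in total. Apply (3) with $t=CK\log p$ to the products $(x_t'\hat Av)(x_t'u(a))$. A union bound shows that every $g(a)$ is feasible for its program, provided $C_0$ is large.

Let $h=\hat g(a)-g(a)$. Since $\|\hat g(a)\|_1\le\|g(a)\|_1$, we have $\|h\|_1\le2\|h_S\|_1\le2\sqrt k\|h\|$. For any $v$, splitting off its $K$ largest entries shows that
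$$|v'h|\le\|v\|_{(K)}\big(\|h\|+\|h\|_1/\sqrt K\big)\le3\|v\|_{(K)}\|h\|.$$
With $v=\hat A'\hat Ah$, this gives $\|\hat Ah\|^2\le6\lambda\|h\|$. By (4),
$$\|\hat Ah\|\ge(\rho/2-2\mu\sqrt k)\|h\|\ge\rho\|h\|/4.$$
Thus $\|h\|\le C\lambda$ and $\|h\|_1\le C\sqrt k\lambda$. ∎

The same proof applies when $\hat g$ is computed from at least half of the target sample.

## C Proofs of Main Results

### C.1 Minimax optimality

**Proof of Theorem 3.3.** The standard terms come from submodels with $d_t\sim N(0,\Sigma)$ and standard normal errors, in which we also reveal $z_t$. With $\nu$ observations, the Kullback–Leibler divergence between coefficient vectors $\beta,\bar\beta$ is at most $L_0\nu\|\beta-\bar\beta\|^2/2$.

- Taking $\delta=0$ gives an unrestricted regression with $n_s+n\le2n_s$ observations. Fano's inequality on a hypercube packing yields $p/n_s$.
- Taking $\omega=0$ gives an $s$-sparse regression with $n$ observations. A sparse packing yields $s\log(ep/s)/n$, as in Raskutti et al. (2011).
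- Taking $\omega=0$ and $\beta\in\{0,cn^{-1/2}e_j\}$ yields the term $1/n$ in (2).

It remains to prove (2) with $\psi$ alone.

*Step 1: shifts that mimic a change in $\beta_j$.* The subspace
$$\mathcal N=\{v:\ Av=0,\ (\Sigma v)_j=0,\ v_j=0\}$$
has dimension at least $p_2-2$. Let $f$ be an extreme point of $\mathcal N\cap[-1,1]^p$. At least $p_2-2$ of its coordinates equal $\pm1$, so $\|f\|^2\ge\alpha p/2$.

Put $\Sigma^\circ=\Sigma-\Sigma e_je_j'\Sigma/\Sigma_{jj}$, and let $B$ be its first $p_1$ rows. Fix $\omega=\Sigma^{-1}f/\|f\|$. Then
$$e_j'\Sigma^\circ=0,\qquad Bf=0,\qquad\Sigma^\circ\omega=f/\|f\|.$$
For $v\in\mathbb R^p$, let $\phi(v)=f'v/\|f\|$, and define a target model with standard normal errors by
$$d_t=d+\Sigma^\circ v\,d_j,\quad d\sim N(0,\Sigma),\qquad\beta=\omega-\phi(v)e_j .$$

We have $\Sigma^\circ v=\Sigma\tilde v$, where $\tilde v=v-e_j(\Sigma v)_j/\Sigma_{jj}$. Hence (1) holds with
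$$T=\tilde ve_j'+e_j\tilde v'+\Sigma_{jj}\tilde v\tilde v'.$$
If $\|v\|\le1/(2L_0)$, then $\|\Sigma^\circ v\|\le1/2$, and the eigenvalues of $\Sigma_t$ lie in $[1/(4L_0),9L_0/4]$. If also $\|v\|_0\le k-1$, the model belongs to $\Pi(\Sigma;1,k)$.

Since $d_{t,j}=d_j$ and $\omega'\Sigma^\circ v=\phi(v)$, a target observation is
$$x_t=x+Bv\,d_j,\qquad Y_t=\omega'd+\epsilon_t. \tag{7}$$
The source law does not depend on $v$. So the law of the data depends on $v$ only through $Bv$, while $\beta_j$ depends on $\phi(v)$.

*Step 2: two priors.* Fix an integer $D\ge1$ and a number $\gamma>0$, to be chosen in Step 4. Assume for now that $k\ge C_2D^2$ for a large constant $C_2$. Put
$$q=\frac{k-1}{100p},\qquad\vartheta=\frac{q\gamma}D.$$
Bernstein's inequality for polynomials states that a polynomial $F$ of degree at most $D$ satisfies $|F'(y)|\le D(\gamma^2-y^2)^{-1/2}\sup_{[-\gamma,\gamma]}|F|$. Hence the functional $F\mapsto(1-q)\{F(\vartheta)-F(0)\}$ on such polynomials has norm at most $2q$.

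By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\sigma_+-\sigma_-$ on $[-\gamma,\gamma]$ of total variation at most $2q$. It vanishes on constants, so $\sigma_+$ and $\sigma_-$ have a common mass $q'\le q$. Writing $[y]$ for the point mass at $y$, define the probability measures
$$\nu_0=(1-q')[0]+\sigma_+,\qquad\nu_1=(1-q)[\vartheta]+(q-q')[0]+\sigma_- .$$
Their first $D$ moments agree. For $r>D$, their $r$th moments differ by at most $\vartheta^r+2q\gamma^r\le3q\gamma^r$.

Under prior $\iota\in\{0,1\}$, draw $\zeta_1,\dots,\zeta_p$ independently from $\nu_\iota$, and set $v_l=f_l(\zeta_l-\iota\vartheta)$. Each $v_l$ is nonzero with probability at most $q$, and $|v_l|\le2\gamma$. Suppose that
$$16L_0^2k\gamma^2\le1. \tag{8}$$
By Markov's inequality, the model then lies in $\Pi(\Sigma;1,k)$ with prior probability at least $0.99$.

The two prior means of $\phi(v)$ differ by $\vartheta\|f\|$, and each prior variance is at most $4q\gamma^2$. By Chebyshev's inequality, $\phi(v)$ is within $\vartheta\|f\|/4$ of its mean except with probability $64D^2/(q\|f\|^2)\le0.01$.

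*Step 3: the two mixtures are close.* Reveal $d_j$ for every target observation. With probability at least $0.99$, the sum $R^2$ of their squares is at most $100L_0n$. Condition on such values.

The conditional covariance $V$ of $(x_t,Y_t)$ given $d_j$ does not depend on $v$, and $V\succeq cI$. By (7), a sufficient statistic is a Gaussian vector with identity covariance and mean
$$RV^{-1/2}\begin{pmatrix}Bv\\0\end{pmatrix}.$$
Because $Bf=0$, this mean equals $\Gamma\zeta$ under both priors, for one matrix $\Gamma$ with $\|\Gamma\|^2\le C_3n$.

The statistic can therefore be simulated from $\sqrt{C_3n}\,\zeta+N(0,I_p)$, by applying $\Gamma/\sqrt{C_3n}$ and adding independent Gaussian noise. It suffices to compare the two laws of this last vector, whose coordinates are independent.

Let $f_0,f_1$ be the densities of one coordinate, and let $\varphi$ be the standard normal density. Since $\nu_0$ has mass at least $1/2$ at zero, $f_0\ge\varphi/2$. Hence
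$$\chi^2(f_1,f_0)\le2\int\frac{(f_1-f_0)^2}\varphi=2\sum_{r\ge0}\frac{(C_3n)^r}{r!}\Big(\int y^r\,d(\nu_1-\nu_0)\Big)^2\le18q^2\sum_{r>D}\frac{(C_3n\gamma^2)^r}{r!}.$$
Put $\varrho=eC_3n\gamma^2/(D+1)$, and suppose that
$$\varrho\le1/2,\qquad(k^2/p)\,\varrho^{D+1}\le1. \tag{9}$$
The last sum is then at most $2\varrho^{D+1}$, so $p\chi^2(f_1,f_0)\le0.004$. The product laws are within total variation distance $0.04$. Removing the conditioning, the two mixtures of data laws are within $0.05$.

Suppose an estimator of $\beta_j$ had error below $\vartheta\|f\|/4$ with probability above $3/4$ throughout the class. It would give a test between the priors whose two error probabilities sum to at most $2(0.25+0.02)<0.95$. This contradicts the total variation bound. So, under (8) and (9), we obtain the squared error lower bound
$$\frac{\vartheta^2\|f\|^2}{16}\ge\frac{c\,k^2\gamma^2}{pD^2}. \tag{10}$$

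*Step 4: choice of $D$ and $\gamma$.* In each case below, $c$ is small enough for (8) to hold and for $\varrho\le1/2$.

- Suppose $n\le\sqrt p$. If $k\le\sqrt p$, then $\psi\le1/n$ and there is nothing to prove. Otherwise take $D=1$ and $\gamma^2=c/k$. Then $\varrho\le n/k$, so $(k^2/p)\varrho^2\le1$.
- Suppose $k\ge n^{1+\varepsilon}$. Take $D=\lceil1/\varepsilon\rceil$ and $\gamma^2=c/k$. Then $\varrho\le k^{-\varepsilon/(1+\varepsilon)}$, so $\varrho^{D+1}\le1/k\le p/k^2$.
- In the remaining case take $D=\lceil\log_2p\rceil$ and $\gamma^2=c\min\{1/k,\log p/n\}$. Then $\varrho^{D+1}\le1/p\le p/k^2$.

In every case (9) holds and (10) is of order $\psi$. Finally, if $k<C_2D^2$, then $\psi\le Ck/(pD^2)\le C/p\le C/n$, and the bound $1/n$ suffices. ∎

### C.2 Upper bounds

**Proof of Theorem 3.1.** The sets $\Theta$ and $\mathcal A$ have at most $p^{Cs}$ elements. By (3), with probability at least $1-1/p$,
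$$|Z(a,\hat\omega+\theta)|\le C\sqrt{s\log p/n}\qquad\text{for all }a\in\mathcal A,\ \theta\in\Theta.$$
Put
$$r_*=\eta+\sqrt{s\log p/n}+\mu\sqrt k\min\big\{1,\sqrt{K\log p/n}\big\}.$$
Lemmas B.2–B.4 give, with probability at least $1-2/p$ and for all such $a,\theta$,
$$|\hat Q(a,\hat\omega+\theta)-a'\Sigma_t(\delta-\theta)|\le Cr_*+C\mu\sqrt K\|\delta-\theta\|. \tag{11}$$

Round $\delta$ toward zero to get $\delta^\circ\in\Theta$ with $\|\delta^\circ-\delta\|\le\sqrt s/p\le r_*$. By (11), the criterion in Step III is at most $Cr_*$ at $\delta^\circ$, and hence also at $\hat\delta$.

If $\hat\delta\ne\delta^\circ$, apply (11) with $\theta=\hat\delta$ and $a=(\delta^\circ-\hat\delta)/\|\delta^\circ-\hat\delta\|$. This gives
$$L^{-1}\|\delta^\circ-\hat\delta\|\le Cr_*+C\mu\sqrt K\|\delta^\circ-\hat\delta\|.$$
Since $K\mu^2\le c$, the last term can be absorbed. Therefore $\|\hat\beta-\beta\|\le\eta+\|\hat\delta-\delta\|\le Cr_*$. Replacing $K$ by $k$ in $r_*$ costs at most $\mu\sqrt k\sqrt{s\log p/n}\le\sqrt{s\log p/n}$. ∎

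**Proof of Theorem 3.2.** Fix $i$. Put $b=\hat\omega+\theta_{i-1}$, $\Delta_{i-1}=\|\theta_{i-1}-\delta\|$, and
$$E_i=\big(\hat Q_i(e_j,b)\big)_{j\le p}-\Sigma_t(\delta-\theta_{i-1}).$$
We first bound $\|E_i\|_{(2m)}$, term by term, using Lemma B.3.

Batch $i$ is independent of $\theta_{i-1}$. By (3), $\max_j|Z(e_j,b)|\le C\sqrt{\log p/n_i}$ except with probability $p^{-3}$. As $N\le C\log p$, this holds for all $i$ with probability at least $1-C/p$. Each remainder $R$ is at most $C\eta+C\mu\sqrt K\Delta_{i-1}$ in absolute value.

It remains to bound the bias term. In part 1, let $y=Tw(b)$, which is supported on $S$ and has norm at most $C\mu\sqrt k$. By (6),
$$g(e_j)'w(b)=u(e_j)'Ay=(\Sigma y)_j+O\big((\mu\sqrt k+\eta)\|y\|\big).$$
The vector of these terms therefore has $\|\cdot\|_{(2m)}$-norm at most $C(1+\mu\sqrt{sk}+\sqrt s\,\eta)\|y\|\le C\mu\sqrt k$.

In part 2, Lemma B.4 and $K\mu\le1$ give, for every $j$,
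$$|\{g(e_j)-\hat g(e_j)\}'w(b)|\le C\mu\sqrt k\big(\sqrt{K\log p/n}+\eta\big)\le C\big(\sqrt{\log p/n}+\eta\big).$$

Let $b_*=\sqrt s\,\eta+\mu\sqrt k$ in part 1 and $b_*=\sqrt s\,\eta$ in part 2. In both parts,
$$\|E_i\|_{(2m)}\le C\mu\sqrt{sK}\,\Delta_{i-1}+C\sqrt{s\log p/n_i}+Cb_*. \tag{12}$$

Now let $v$ be the argument of $H_m$ at step $i$. Let $J$ be the union of the $m$ retained indices and the support of $\delta$, so $|J|\le m+s$. The quantity $\|H_m(v)-v_J\|^2$ is the sum of the $|J|-m$ smallest squared entries of $v$ on $J$. The quantity $\|v_J-\delta\|^2$ is at least the sum of the $|J|-s$ smallest. Hence
$$\|H_m(v)-v_J\|^2\le\frac{|J|-m}{|J|-s}\|v_J-\delta\|^2\le\frac sm\|v_J-\delta\|^2.$$
Also,
$$v-\delta=(I-\Sigma_t/L)(\theta_{i-1}-\delta)+E_i/L,$$
and projection onto the ball does not increase the distance to $\delta$. Using (12) and $sK\mu^2\le c$, we obtain
$$\Delta_i\le\Big(1+\frac1{4L^2}\Big)\Big\{\Big(1-\frac1{L^2}\Big)\Delta_{i-1}+\|E_i\|_{(2m)}\Big\}\le\kappa\Delta_{i-1}+C\sqrt{s\log p/n_i}+Cb_* .$$
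By the choice of batches, $n_i\ge c\kappa^{N-i}n$ and $\kappa^N\le Cs\log p/n$. Iterating gives
$$\Delta_N\le2L\kappa^N+C\sqrt{\frac{s\log p}n}\sum_{i\le N}\kappa^{(N-i)/2}+Cb_*\le C\sqrt{\frac{s\log p}n}+Cb_* .$$
Finally, $\|\hat\beta^{\rm IHT}-\beta\|\le\Delta_N+\eta$. ∎

### C.3 Confidence intervals

**Proof of Theorem 4.1.** All bounds below hold with probability tending to one. The assumptions give $\eta+\mu\sqrt k=o(n^{-1/2})$ and imply those of Theorem 3.2. Hence $\|\theta_N-\delta\|\le C\tau^2$.

*The direction $\hat a$.* For bounded $a$ and $b$, equations (5) and (6) show that $\hat B_i(a,b)$ has mean
$$a'\Sigma b+\{\Sigma a-w(a)\}'T\{\Sigma b-w(b)\}+O(\eta)=a'\Sigma_tb+O(\mu\sqrt k+\eta).$$
Each batch has size of order $n\tau^2$ and is independent of the previous iterate. So, as long as $\|a_{i-1}\|\le2L$, (3) gives
$$\|G_i-(e_j-\Sigma_ta_{i-1})\|_{(s)}\le C\sqrt{\frac{s\log p}{n\tau^2}}+C\sqrt s(\mu\sqrt k+\eta)\le C_4\tau.$$
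Take $C_1\ge\max\{4C_4,2L\}$, and let $F(a)=a'\Sigma_ta/2-a_j$. If the procedure does not stop at step $i$, then $h=H_s(G_i)$ satisfies $\|h\|>C_1\tau$, and
$$F(a_i)-F(a_{i-1})\le-\frac{\|h\|^2-C_4\tau\|h\|}L+\frac{\|h\|^2}{2L}\le-\frac{\|h\|^2}{4L}\le-L\tau^2 .$$
Thus $F(a_i)\le0$, which forces $\|a_i\|\le2L$. Since $F\ge-L/2$, the procedure stops before the batches run out. When it stops,
$$\|\hat a\|\le2L,\qquad\|\Sigma_t\hat a-e_j\|_{(s)}\le C\tau. \tag{13}$$

*Linearization.* By Lemma B.3,
$$\tilde\beta_j-\beta_j=Z(\hat a,\hat\beta^{\rm IHT})+(\Sigma_t\hat a-e_j)'(\delta-\theta_N)+O\big(\eta+\mu\sqrt k+\mu\sqrt K\tau^2\big).$$
The vector $\delta-\theta_N$ has at most $Cs$ nonzero entries. By (13), the second term is $O(\tau^3)$, which is $o(n^{-1/2})$ because $(s\log p)^3=o(n)$. The last term is also $o(n^{-1/2})$, because $K\le2sk$ and $\sqrt s\,\tau^2\to0$.

*Normality.* Given the source and the first two parts of the target sample, $Z(\hat a,\hat\beta^{\rm IHT})$ is the centered average of the i.i.d. variables $W_i$. These have bounded fourth moments. Conditioning on $d_t$ shows that
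$$\operatorname{Var}(W_i)\ge\operatorname{Var}(\epsilon_t)\,\mathbb E\{u(\hat a)'x_t\}^2\ge\|u(\hat a)\|^2/L^2.$$
To bound $\|u(\hat a)\|$ from below, let $y=(I+T\Sigma)e_j$. This vector is bounded and has at most $k+1$ nonzero entries. By (6) and (13),
$$u(\hat a)'Ay=\hat a'\Sigma_te_j+O(\mu\sqrt k+\eta)=1+o(1).$$
Hence $\|u(\hat a)\|\ge c$. Lyapunov's central limit theorem, Chebyshev's inequality for $\hat\sigma^2$ and Slutsky's lemma complete the proof. ∎

### C.4 Proofs of the propositions

**Proof of Proposition 2.1.** Write $\Phi=[I,P_s]$. With probability at least $1-2e^{-cp}$ we have $\|P_s\|\le3$. This bounds the eigenvalues of $\Sigma$ from both sides and gives $\|\Phi\|\le4$.

For a fixed unit vector $v=(v_1',v_2')'$, we have $\Phi v\sim N(v_1,\|v_2\|^2I/p)$, so $\mathbb E\|\Phi v\|^2\ge\alpha$. Gaussian concentration gives $\|\Phi v\|^2\ge\alpha/2$ except with probability $Ce^{-cp}$.

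Let $r=\lceil c'p\rceil$. For small $c'$, the $r$-sparse unit vectors have a $\sqrt\alpha/20$-net of size at most $Ce^{cp/2}$. A union bound gives $\|\Phi v\|\ge\sqrt\alpha\|v\|/2$ for all $r$-sparse $v$.

For general $v$, use $\|v-H_r(v)\|\le\|v\|_1/\sqrt r$ to get
$$\|\Phi v\|\ge\frac{\sqrt\alpha}2\|v\|-\frac5{\sqrt r}\|v\|_1.$$
The claim follows from $A=\Sigma_{x_s}\Phi$. ∎

**Proof of Proposition 2.2.** In the source, $d_j\mid x\sim N(h_j(x),\sigma_j^2)$ for a linear function $h_j$.

In the first model, let the target feature density be proportional to the source density times $\exp\{-d_j^2/(2\sigma_j^2)\}$. This changes only the $(j,j)$ entry of the precision matrix, and gives $d_{t,j}\mid x_t\sim N(h_j(x_t)/2,\sigma_j^2/2)$. With $\beta=e_j$ and error variance one,
$$Y_t\mid x_t\sim N\big(h_j(x_t)/2,\ 1+\sigma_j^2/2\big).$$
In the second model, keep this law of $x_t$ and use the source conditional law of $z$ given $x$. Take $\beta=e_j/2$ and error variance $1+\sigma_j^2/4$. The conditional law of $Y_t$ given $x_t$ is then the same as in the first model. ∎

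**Proof of Proposition 3.1.** The density of $x_t$ relative to $x_s$ is the continuously differentiable function $\ell(x)=\mathbb E\,\pi(x,h(x)+\xi)$, which is identified on $\mathcal X$. Let
$$g(x)=\mathbb E\,\nabla\pi(x,h(x)+\xi)/\ell(x).$$
This vector has at most $k$ nonzero entries. Differentiating under the expectation gives
$$\nabla\log\ell(x)=[I,\nabla h(x)]\,g(x).$$
By the linear independence assumption, this equation has only one $k$-sparse solution, so $g(x)$ is identified. Let $g_2$ denote its last $p_2$ coordinates. Gaussian integration by parts, as in Tweedie's formula, gives
$$\mathbb E(z_t\mid x_t=x)=h(x)+\frac{\mathbb E\{\xi\,\pi(x,h(x)+\xi)\}}{\ell(x)}=h(x)+\Sigma_\xi\,g_2(x).\qquad∎$$
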